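\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\lW}{\underline{W}}
\newcommand{\uW}{\overline{W}}
\newcommand{\lM}{\underline{M}}
\newcommand{\uM}{\overline{M}}
\newcommand{\wmax}{\bar{w}}

\title{Externally Valid Policy Evaluation from Trials\\ with Dependent Recruitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A limit curve bounds the loss of a decision policy for a future individual in a target population. It is computed from a randomized trial and a model of selection into the trial, which may be miscalibrated by a factor $\Gamma$. The theory behind it assumes independent, identically distributed participants, but recruitment drifts and reacts to earlier outcomes. We ask how far the limit must be raised to allow for this. If every round of recruitment obeys the same bounds given the past, the answer is not at all: the robust weighted conformal limit keeps its finite-sample coverage, with no error term, no mixing condition and no bound on the weights. For $\Gamma>1$ and weights of finite variance, a large trial does not even need the weight of the future individual. If the scale of the bounds can also react to outcomes, as when recruitment runs to a fixed head count, the guarantee can fail. Closing the trial on a quota of total weight restores it, with a correction of order one over the sample size.
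\end{abstract}

\section{Introduction}
Randomized trials are the main source of evidence on how a decision policy performs. Randomization governs which action a participant receives but not who becomes a participant, so the results need not carry over to the population in which the policy will be used. \citet{ek2023external} address this with \emph{limit curves}. For each $\alpha$, the curve gives a limit that the loss of a future individual should exceed with probability at most $\alpha$, provided that the true selection odds are within a factor $\Gamma$ of those of a fitted model.

Trials, however, recruit over months or years. Sites open and close, volunteers talk to earlier volunteers, and a clinician who has seen a bad outcome may refer healthier patients afterwards. The participants are then neither independent nor identically distributed. Ek and Zachariah name independence as a limitation of their method, and the coverage theorem on which it builds \citep{jin2023} assumes it. Yet the history of a trial resembles one more unmeasured selection factor. Does the allowance $\Gamma$ already pay for this \emph{dependence}, or must the limit be raised?

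We consider trials in which the selection bounds hold in each round, conditionally on everything that came before. We show that the weighted quantile behind limit curves
\begin{itemize}
\item is valid as it stands, for every sample size and under arbitrary dependence, when the bounds are the same in all rounds (Theorem~\ref{thm:main});
\item then has coverage to spare of order at least $m^{-1/2}$ after $m$ rounds, if $\Gamma>1$, the weights have finite variance and the future individual is independent of the trial (Theorem~\ref{thm:reserve});
\item and can fail when the scale of the bounds reacts to outcomes, but is repaired by a weight quota and a small correction (Proposition~\ref{prop:fail} and Theorem~\ref{thm:quota}).
\end{itemize}
The first result holds for any conformity score and any positive bounds on a likelihood ratio. It therefore removes the i.i.d.\ assumption from robust weighted conformal prediction in general.

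Section~\ref{sec:problem} sets up the recruitment model and Section~\ref{sec:background} reviews earlier work. The results are stated in Section~\ref{sec:method} and compared numerically in Section~\ref{sec:numerical}. Sections~\ref{sec:discussion} and~\ref{sec:limitations} discuss their meaning and scope.

\section{Problem Formulation}
\label{sec:problem}
An individual has a record $Z=(X,U,A,L)$, consisting of covariates, unmeasured selection factors, a discrete action and a real-valued loss. We write $S=0$ for the target population and $S=1$ for the trial. Under a policy $\pi$, records in the target population have the unknown distribution
\[
Q=p(X,U\mid S=0)\,p_\pi(A\mid X)\,p(L\mid X,U,A).
\]
The trial assigns actions with known probabilities $p(A\mid X)>0$. A sampling model, fitted on separate data, gives positive and finite nominal odds. As in \citet{ek2023external}, define
\begin{equation}
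W=\frac{\widehat p(S=0\mid X)}{\widehat p(S=1\mid X)}\cdot\frac{p_\pi(A\mid X)}{p(A\mid X)},
\qquad \lW=W/\Gamma,\qquad \uW=\Gamma W .
\label{eq:weights}
\end{equation}

The trial runs in rounds $t=1,\dots,m$. Round $t$ produces a record $Z_t$, which is an empty record of weight zero if nobody enrols. The future individual is $Z_0\sim Q$. Let $(\F_t)_{t\ge0}$ be any filtration to which $Z_0,Z_1,\dots$ are adapted, and let $P_t$ be the conditional distribution of $Z_t$ given $\F_{t-1}$. Our assumption on recruitment is that, almost surely,
\begin{equation}
c_t\,\lW\,dP_t\;\le\;dQ\;\le\;c_t\,\uW\,dP_t ,\qquad t=1,\dots,m,
\label{eq:band}
\end{equation}
for some unknown $\F_{t-1}$-measurable $c_t\in(0,\infty)$. By Bayes' rule, this holds if the selection odds given the past are within a factor $\Gamma$ of the nominal odds. When the $P_t$ all equal one nonrandom distribution, it is the ratio bound of Ek and Zachariah. We distinguish two cases.

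\emph{Fixed scale.} Here $c_t=c$ for an unknown constant $c$. For example, let each round screen one new candidate from the target population, who enrols with probability $e_t(X,U)$. The function $e_t$ may depend on the whole history, as long as $1/e_t$ stays within a factor $\Gamma$ of $c$ times the nominal odds. Both the mix of participants and the pace of enrolment can then change, and a single early outcome can affect all later rounds.

\emph{Floating scale.} Here $c_t$ is unrestricted. This case arises when the same trial is indexed by participants instead of candidates, because $P_t$ is then renormalized in every round.

In both cases we seek a limit $\ell_\alpha$ such that
\begin{equation}
\boxed{\;\Prob\{L_0\le \ell_\alpha\}\ \ge\ 1-\alpha\quad\text{for every recruitment process in the model,}\;}
\label{eq:goal}
\end{equation}
where $\alpha\in(0,1)$ and the probability is over the trial and the future individual.

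\emph{Remark:} Usually $Z_0$ is independent of the trial, and including it in $\F_0$ changes nothing. The formulation also allows recruitment to depend on the future individual. Independence will be assumed only where stated.

\section{Background Literature}
\label{sec:background}
Weighted conformal prediction gives finite-sample coverage under a known distribution shift \citep{tibshirani2019}. \citet[Theorem~2.2]{jin2023} and \citet{yin2024} extended it to likelihood ratios known only up to bounds, as in the sensitivity model of \citet{tan2006}. These are the closest results to ours, and both assume an i.i.d.\ sample and an independent test point. \citet{ek2023off} and \citet{ek2023external} turned the resulting quantile into limit curves by replacing the weight of the future individual with a bound.

Several approaches go beyond exchangeability. \citet{barber2023} bound the loss of coverage by total variation distances between swapped samples. \citet{oliveira2024} and, with sharp rates, \citet{barber2025} bound it by mixing or switch coefficients. These error terms need not be small under \eqref{eq:band}. \citet{prinster2024} obtain validity for any joint distribution through its permutation weights, and \citet{jonkers2026} allow a box of uncertainty around those weights. Under \eqref{eq:band} the joint density is unknown, and exchanging two records can change it by a factor exponential in $m$.

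Other methods give a different kind of guarantee. Online methods control long-run coverage using feedback from the test sequence \citep{gibbs2021,qiao2026}. Concentration inequalities control coverage with high probability, also sequentially, at the price of a correction of order $m^{-1/2}$ or more \citep{waudby2024,hultberg2026,pournaderi2026}. We are not aware of an earlier result that gives \eqref{eq:goal} under \eqref{eq:band} for the uncorrected weighted limit.

Some of our ingredients are classical. Condition \eqref{eq:band} is a weighted version of the semi-random source of \citet{santha1986}, and strategic recruitment into trials was studied by \citet{blackwell1957}. Bounding a statistic by a sum of independent worst-case variables is the standard device of sensitivity analysis \citep{rosenbaum2002}, and replacing summands one at a time is Lindeberg's method. The difficulty here is that the worst case changes with the loss of the future individual. In general no single i.i.d.\ trial is least favourable, so the existing theorems cannot be applied to it.

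\section{Method}
\label{sec:method}
All proofs are given in the supplementary material. Define the weight below and above a level $\ell$ after $t$ rounds by
\[
\lM_t(\ell)=\sum_{i=1}^{t}\lW_i\ind{L_i\le\ell},\qquad
\uM_t(\ell)=\sum_{i=1}^{t}\uW_i\ind{L_i>\ell}.
\]
For $w\ge0$, the quantile used by \citet{jin2023} and \citet{ek2023external} is
\begin{equation}
\ell_\alpha(w)=\inf\Big\{\ell:\ \frac{\lM_m(\ell)}{\lM_m(\ell)+\uM_m(\ell)+w}\ge1-\alpha\Big\},
\label{eq:limit}
\end{equation}
with $\inf\emptyset=\infty$ and $0/0=0$. It is nondecreasing in $w$, which stands for the weight of the future individual.

\subsection{Inferring the limit under a fixed scale}
Our main result is that dependence costs nothing when the scale is fixed.

\begin{theorem}
\label{thm:main}
Let $\lW\le\uW$ be the weights \eqref{eq:weights}, or any two finite nonnegative functions of a record that vanish on the same set.
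\begin{enumerate}
\item[(a)] If \eqref{eq:band} holds with a fixed scale, then for every $m$ and $\alpha$,
\[
\Prob\{L_0\le\ell_\alpha(\uW_0)\}\ \ge\ 1-\alpha .
\]
\item[(b)] Suppose that $L$ has no atoms under $Q$, that $\uW\le\wmax$, and that $c\ge\E_Q[1/\lW]$. Then some process satisfying \eqref{eq:band} with scale $c$ has
\[
\Prob\{L_0\le\ell_\alpha(\wmax)\}\ \le\ 1-\alpha+\frac{c\,\wmax}{m+1}.
\]
\end{enumerate}
\end{theorem}

For each value of the future loss, the proof bounds the trial by a random walk with independent steps. It then follows the expected positive part of this walk, extended by one step, as the future loss moves from the bottom of its range to the top. The total increase of this quantity controls the average probability of a miss. The process in part~(b) depends on the future individual.

A limit curve should not require the covariates of the future individual. If $\uW\le\wmax$, part~(a) certifies $\ell_\alpha(\wmax)$. For unbounded weights we use an order statistic, as do \citet{ek2023off} and, in a related setting, \citet{feldman2024}. Take $n$ fresh target covariates, independent of each other and of $Z_0$, and draw their actions from $\pi$. Let $w_\beta$ be the $\lceil(n+1)(1-\beta)\rceil$th smallest of their weights $\uW$, or $\infty$ if this rank exceeds $n$. Then $\Prob\{\uW_0>w_\beta\}\le\beta$, and a union bound gives the following.

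\begin{corollary}
\label{cor:curve}
Under a fixed scale, $\ell_{\alpha-\beta}(w_\beta)$ satisfies \eqref{eq:goal} for every prespecified $\beta\in(0,\alpha)$.
\end{corollary}

\emph{Remark 1:} \citet[Theorem~4.1]{ek2023external} take this order statistic from trial data. That is not sufficient in finite samples, even with i.i.d.\ participants. Let the higher-loss one of two strata have target probability $1/2$ and trial probability $\epsilon$, with all its losses above those of the other. With probability at least $1-m\epsilon$ the trial contains only the other stratum. For large $m$ the limit is then an observed loss, so its coverage is at most about $1/2$ when $m\epsilon$ is small. We do not use that theorem.

\emph{Remark 2:} Known response-adaptive allocation probabilities $p_t(A\mid X)\ge p_{\min}>0$ can be accommodated by thinning. Keep each record with probability $p_{\min}/p_t(A\mid X)$, make it empty otherwise, and put $p_{\min}$ in place of $p(A\mid X)$ in \eqref{eq:weights}.

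\subsection{Removing the out-of-sample weight}
To exploit the bounds fully, recruitment must favour exactly those individuals whose losses lie below $L_0$. It cannot do so without knowing $L_0$. The resulting surplus of coverage eventually outweighs the term $w$ in \eqref{eq:limit}.

\begin{theorem}
\label{thm:reserve}
Fix $Q$, $c$, $\alpha$ and weights \eqref{eq:weights} with $\Gamma>1$ and $\E_Q[W]<\infty$. There exist $\delta>0$ and $m_0$ such that every trial of $m\ge m_0$ rounds that satisfies \eqref{eq:band} with scale $c$ and is independent of $Z_0$ has
\[
\Prob\{L_0\le\ell_\alpha(0)\}\ \ge\ 1-\alpha+\frac{\delta}{\sqrt m}.
\]
\end{theorem}

By \eqref{eq:band}, the moment condition says that $W$ has finite variance in the trial. The condition $\Gamma>1$ is needed: for $\Gamma=1$, $W\equiv1$, continuous losses and integer $m(1-\alpha)$, the coverage is $(1-\alpha)m/(m+1)$.

The curve of Ek and Zachariah is never below $\ell_\alpha(0)$ computed on their loss subsample, whatever weight bound and whatever $\beta$ are selected. A subsample chosen independently of the data inherits \eqref{eq:band}. Thus, despite Remark~1, under the conditions of Theorem~\ref{thm:reserve} their curve is valid at each $\alpha$ once that subsample is large enough, even with dependent recruitment.

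\subsection{Inferring the limit under a floating scale}
A fixed head count might seem to rule out optional stopping. It does not, because recruitment can fill the remaining places with individuals of very small weight.

\begin{proposition}
\label{prop:fail}
There exist $\alpha$, $\Gamma$, $m$, a two-valued weight $W>0$, and a trial with exactly $m$ participants that is independent of $Z_0$ and satisfies \eqref{eq:band} with a floating scale, for which $\Prob\{L_0>\ell_\alpha(\uW_0)\}>1.2\,\alpha$.
\end{proposition}

The remedy is to measure the size of the trial by weight. Suppose that $\uW\le\wmax$ and fix a quota $q>0$ in advance. Let $x_\alpha$ be the smallest $x\in(0,q/\Gamma]$ such that, with $y=\Gamma q-\Gamma^2x$,
\begin{equation}
\frac{y+\wmax}{x+y}+\frac{2\wmax\,(x/\Gamma^2+y+3\wmax)}{(x+y)^2}\ \le\ \alpha ,
\label{eq:quota}
\end{equation}
and let $x_\alpha=\infty$ if there is none. Let $J$ be the last round with $\sum_{t=1}^{J}W_t\le q$, and set
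\begin{equation}
\widetilde\ell_\alpha=\inf\{\ell:\ \lM_J(\ell)\ge x_\alpha\}.
\label{eq:quotalimit}
\end{equation}

\begin{theorem}
\label{thm:quota}
For the weights \eqref{eq:weights} with $\uW\le\wmax$, the limit \eqref{eq:quotalimit} satisfies \eqref{eq:goal} under a floating scale. This remains true if the number of rounds is chosen in any data-dependent way.
\end{theorem}

Any unfilled part of the quota is in effect counted as lying above the limit. Without the terms in $\wmax$, condition \eqref{eq:quota} would reproduce $\ell_\alpha(0)$ for a trial of total weight $q$. The correction to the level is therefore of order $1/q$.

\section{Numerical Illustration}
\label{sec:numerical}
Consider a trial whose nominal weights sum to $q$. Each of our limits is then the smallest loss that leaves at most a certain share of the nominal weight above it, and a larger share gives a tighter limit. For \eqref{eq:limit} this share is
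\[
\frac{\alpha-(1-\alpha)\Gamma w/q}{\alpha+(1-\alpha)\Gamma^2},
\]
and for \eqref{eq:quotalimit} it is $1-\Gamma x_\alpha/q$. Table~\ref{tab:share} evaluates these expressions; no simulation is involved. The second row is exactly what the i.i.d.\ theory prescribes. The third row shows the further cost of a floating scale and arbitrary stopping.

\begin{table}[h]
\centering
\caption{Share of nominal weight allowed above the limit, for $\alpha=0.1$, $\Gamma=2$ and $W\le5$.}
\label{tab:share}
\medskip
\begin{tabular}{llccc}
\toprule
Limit & Guarantee & $q=1000$ & $q=5000$ & $q=20000$\\
\midrule
$\ell_\alpha(0)$ & fixed scale, large $m$ & 2.70\% & 2.70\% & 2.70\%\\
$\ell_\alpha(\wmax)$ & fixed scale, every $m$ & 2.22\% & 2.61\% & 2.68\%\\
$\widetilde\ell_\alpha$ & floating scale, any stopping & 1.78\% & 2.52\% & 2.66\%\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:discussion}
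The parameter $\Gamma$ was introduced to cover model error and unmeasured selection factors. We have shown that it also covers drift and feedback in recruitment, with no change to the weighted quantile and no loss of coverage. Over this larger class of trials, the guarantee for bounded weights is tight up to order $1/m$.

What matters is how the trial is closed. A fixed number of screened candidates preserves the guarantee, and so does a fixed total weight after a small correction. A fixed number of participants does not preserve it in general.

\section{Broader Impact and Limitations}
\label{sec:limitations}
The results extend certified policy evaluation to trials whose recruitment could not reasonably be called independent. They require $\Gamma$ to bound the selection odds in every round. This is stronger than a bound for the pooled trial population, so benchmarks computed from pooled data may understate it. Any drift in the outcome mechanism must also fit within \eqref{eq:band}.

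Coverage is marginal over the trial and the future individual, and is not guaranteed within subgroups. The constants in Theorem~\ref{thm:reserve} are not explicit, and Remark~1 shows that $m_0$ cannot be uniform over all weight distributions. Theorem~\ref{thm:quota} needs bounded weights, and we do not claim that its constants are optimal.

\newpage
\appendix
\section*{Supplementary Material}

\section{Proofs}

\subsection{Common reductions}
Write $\kappa=(1-\alpha)/\alpha$, so that $1+\kappa=1/\alpha$, and $g=\Gamma^2$. By \eqref{eq:band}, $Q$ is concentrated on $\mathcal Z_+=\{\lW>0\}$, and
\begin{equation}
\frac{dQ}{c_t\uW}\ \le\ dP_t\ \le\ \frac{dQ}{c_t\lW}\qquad\text{on }\mathcal Z_+ .
\label{eq:sandwich}
\end{equation}
Records outside $\mathcal Z_+$ do not affect any limit. Under a fixed scale we multiply all weights, including $w$, by $c$. This leaves \eqref{eq:limit} unchanged and lets us take $c=1$.

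To break ties, attach to each record an independent uniform variable $\vartheta$, revealed with that record. With $F$ the distribution function of $L$ under $Q$, put $V=F(L-)+\vartheta\,(F(L)-F(L-))$. Then \eqref{eq:sandwich} holds for the extended records, and $V$ is uniform on $[0,1]$ under $Q$. Since $P_t\ll Q$ on $\mathcal Z_+$, almost surely every trial record in $\mathcal Z_+$ with $L_t<L_0$ has $V_t<V_0$. For $u\in[0,1]$ define
\[
\xi_u(Z)=\lW\,\ind{V<u}-\kappa\uW\,\ind{V\ge u},\qquad \Sigma(u)=\sum_{t=1}^m\xi_u(Z_t).
\]
If $L_0>\ell_\alpha(w)$, then $\lM_m(\ell)\ge\kappa(\uM_m(\ell)+w)$ for some $\ell<L_0$. Hence, almost surely,
\begin{equation}
L_0>\ell_\alpha(w)\quad\Longrightarrow\quad\Sigma(V_0)\ge\kappa w .
\label{eq:miss}
\end{equation}
If $w>0$ and $F$ is continuous, the converse holds too.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{A dominating walk.}
For $u\in[0,1]$ and $z\ne0$, let
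\[
K_u(z)=
\begin{cases}
\E_Q\big[\ind{V<u,\ \lW>z}/\lW\big], & z>0,\\[2pt]
1-\E_Q\big[\ind{V\ge u,\ -\kappa\uW\le z}/\uW\big], & z<0,
\end{cases}
\qquad
H_u(z)=
\begin{cases}
\min\{K_u(z),K_u(0-)\}, & z>0,\\[2pt]
K_u(z), & z<0.
\end{cases}
\]
We have $K_u(z)\le1/z$ for $z>0$, and $\E_Q[1/\uW]\le1$ by \eqref{eq:sandwich}. Thus $H_u$, extended to $z=0$ by right continuity, is the survival function of a real random variable $\eta(u)$. For each $z\neq0$, both $K_u(z)$ and $H_u(z)$ are continuous and nondecreasing in $u$. So $\eta(u)$ is stochastically increasing and weakly continuous in $u$. Also $\eta(0)\le0\le\eta(1)$, and
\begin{equation}
\E\,\eta(1)=\int_0^\infty H_1(z)\,dz\ \le\ \int_0^\infty K_1(z)\,dz=1 .
\label{eq:mass}
\end{equation}
Let $T_k(u)$ be a sum of $k$ independent copies of $\eta(u)$, and put $\phi_u(z)=\Prob\{T_m(u)+z\ge0\}$. This function is nondecreasing in both $u$ and $z$.

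By \eqref{eq:sandwich}, $P_t\{\xi_u>z\}\le K_u(z)$ for all $z\ne0$. The left side is nonincreasing in $z$, so it is also at most $H_u(z)$. Given $Z_0$, we may therefore replace the summands of $\Sigma(V_0)$ by independent copies of $\eta(V_0)$, one at a time and starting from the last, without decreasing the expectation of any bounded nondecreasing function of the sum. With \eqref{eq:miss} this gives
\begin{equation}
\Prob\{L_0>\ell_\alpha(\uW_0)\}\ \le\ \E_Q\big[\phi_V(-\kappa\uW)\big].
\label{eq:dom}
\end{equation}

\paragraph{A potential.}
For $\theta\ge0$ let $\Psi_\theta(u)=\E(T_{m+1}(u)-\theta)_+/(m+1)$. It is finite by \eqref{eq:mass}, and $\Psi_\theta(0)=0$. For $u<u'$ and $r\in\mathbb R$, a monotone coupling and Tonelli's theorem give
\[
\E(r+\eta(u'))_+-\E(r+\eta(u))_+=\int (H_{u'}-H_u)(z)\,\ind{r+z\ge0}\,dz .
\]
Change the $m+1$ summands from $\eta(u)$ to $\eta(u')$ one at a time. At each step, the sum of the other $m$ lies stochastically between $T_m(u)$ and $T_m(u')$. Hence
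\begin{equation}
\int (H_{u'}-H_u)(z)\,\phi_u(z-\theta)\,dz
\ \le\ \Psi_\theta(u')-\Psi_\theta(u)\ \le\
\int (H_{u'}-H_u)(z)\,\phi_{u'}(z-\theta)\,dz .
\label{eq:potential}
\end{equation}

\paragraph{Part (a).}
Let $u_i=i/k$ for $i=0,\dots,k$. Summing the first inequality of \eqref{eq:potential} with $\theta=0$ gives
\begin{equation}
\sum_{i=1}^k\int (H_{u_i}-H_{u_{i-1}})\,\phi_{u_{i-1}}\,dz\ \le\ \Psi_0(1)=\int_0^\infty H_1\,dz .
\label{eq:sumH}
\end{equation}
Next we pass from $H$ to $K$. The difference $D_u=K_u-H_u$ is nonnegative, and it vanishes for $z<0$ and for $u=0$. For each $z>0$, summation by parts gives
\[
\sum_{i=1}^k(D_{u_i}-D_{u_{i-1}})\,\phi_{u_{i-1}}
=D_1\,\phi_{u_{k-1}}-\sum_{i=1}^{k-1}D_{u_i}\,(\phi_{u_i}-\phi_{u_{i-1}})\ \le\ D_1 .
\]
Combining this with \eqref{eq:sumH} and \eqref{eq:mass}, we obtain
\[
\sum_{i=1}^k\int (K_{u_i}-K_{u_{i-1}})\,\phi_{u_{i-1}}\,dz\ \le\ \int_0^\infty K_1\,dz=1 .
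\]
Put $V^{(k)}=\lfloor kV\rfloor/k$. By the definition of $K$ and Tonelli's theorem, the last inequality reads
\begin{equation}
\E_Q\left[\frac1{\lW}\int_0^{\lW}\phi_{V^{(k)}}(z)\,dz+\frac1{\uW}\int_{-\kappa\uW}^0\phi_{V^{(k)}}(z)\,dz\right]\ \le\ 1 .
\label{eq:key}
\end{equation}
Fix a record and $z>-\kappa\uW$. Weak continuity and the portmanteau theorem give
\[
\liminf_{k\to\infty}\phi_{V^{(k)}}(z)\ \ge\ \Prob\{T_m(V)>-z\}\ \ge\ \phi_V(-\kappa\uW).
\]
Fatou's lemma in \eqref{eq:key} now yields $(1+\kappa)\,\E_Q[\phi_V(-\kappa\uW)]\le1$. So the right side of \eqref{eq:dom} is at most $\alpha$.

\paragraph{Part (b).}
After rescaling, $\E_Q[1/\lW]\le1$, so $H_u=K_u$ and $\E\,\eta(1)=1$. Given $Z_0$, let the rounds be i.i.d.\ with distribution $dQ/\lW$ on $\{V<V_0\}$ and $dQ/\uW$ on $\{V\ge V_0\}$, the remaining mass going to the empty record. This process satisfies \eqref{eq:band}, and conditionally $\Sigma(V_0)$ is distributed as $T_m(V_0)$. The miscoverage of $\ell_\alpha(\wmax)$ is therefore $\int_0^1\phi_u(-\kappa\wmax)\,du$.

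Take $\theta=(1+\kappa)\wmax$. The function $H_{u'}-H_u$ vanishes for $z\ge\wmax$ and has integral $(1+\kappa)(u'-u)$. Jensen's inequality and the second inequality of \eqref{eq:potential} give
\[
1-\frac{\theta}{m+1}\ \le\ \Psi_\theta(1)\ \le\ \frac{1+\kappa}{k}\sum_{i=1}^k\phi_{u_i}(-\kappa\wmax).
\]
These are Riemann sums of a monotone function. Letting $k\to\infty$, the miscoverage is at least $\alpha-\wmax/(m+1)$. Undoing the rescaling replaces $\wmax$ by $c\wmax$. \qed

\subsection{Proof of Theorem~\ref{thm:reserve}}
Under a fixed scale, \eqref{eq:sandwich} is preserved by averaging. We may therefore let $\F_t$ be generated by the trial records alone. Throughout, $C$ denotes constants depending only on $Q$, $W$, $c$, $\Gamma$ and $\alpha$. Put
\[
u(s)=1-\alpha+\frac{s}{\sqrt m},\qquad
\tau=\sqrt m\left(\int_0^1\ind{\Sigma(u)<0}\,du-(1-\alpha)\right),
\]
and let $I_m=\{s:u(s)\in[0,1]\}$. By \eqref{eq:miss} and independence, the coverage is at least $1-\alpha+\E\tau/\sqrt m$. It suffices to show that $\liminf\E\tau>0$ along every sequence of admissible trials with $m\to\infty$. Since $\Sigma$ is nondecreasing, $\Sigma(u(s))<0$ implies $\tau\ge s$.

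\paragraph{Drift and noise.}
For an interval $I\subset[0,1]$, let $\mu_t(I)=\int\lW\ind{V\in I}\,dP_t$. By \eqref{eq:sandwich}, $|I|/g\le\mu_t(I)\le|I|$. The conditional mean of $\xi_u(Z_t)$ is
\[
\mu_t([0,u))-\kappa g\,\mu_t([u,1])=\frac{u-(1-\alpha)}{\alpha}-\rho_t(u),
\]
where
\[
\rho_t(u)=\big\{u-\mu_t([0,u))\big\}+\kappa\big\{g\,\mu_t([u,1])-(1-u)\big\}.
\]
Both terms in braces are nonnegative, $\rho_t$ is $C$-Lipschitz, and the conditional mean increases in $u$ at rate at least $\kappa$. For $I=[u,u')$, keeping only the contributions of $I$ gives
\begin{equation}
\rho_t(u)+\rho_t(u')\ \ge\ \kappa\{g\mu_t(I)-|I|\}+\{|I|-\mu_t(I)\}\ \ge\ \gamma\,(u'-u),
\label{eq:kink}
\end{equation}
where $\gamma=\min\{1-1/g,\ \kappa(g-1)\}>0$.

Let $N(u)$ be $\Sigma(u)$ minus the sum of the conditional means, and let $R(s)=\alpha m^{-1/2}\sum_t\rho_t(u(s))$. For $s\in I_m$,
\begin{equation}
\frac{\alpha\,\Sigma(u(s))}{\sqrt m}=s-R(s)+\frac{\alpha\,N(u(s))}{\sqrt m}.
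\label{eq:decomp}
\end{equation}
Here $R$ is nonnegative and Lipschitz with a constant $C_1$ not depending on $m$ or on the trial, and $s-R(s)$ increases at rate at least $\alpha\kappa=1-\alpha$. Set $R=0$ outside $I_m$. Orthogonality of martingale increments and \eqref{eq:sandwich} give
\begin{equation}
\E N(u)^2\le Cm,\qquad
\E\big(N(u')-N(u)\big)^2\le Cm\,\E_Q\big[W\ind{u\le V<u'}\big].
\label{eq:var}
\end{equation}
Let $G=-\alpha N(1-\alpha)/\sqrt m$. Then $\E G=0$ and $\E G^2\le C$. Since $\E_QW<\infty$, \eqref{eq:var} shows that the last term of \eqref{eq:decomp} equals $-G+o_P(1)$ for each fixed $s$. By \eqref{eq:decomp} and Chebyshev's inequality, $\Prob\{\tau<-s\}\le C/s^2$ for $s>0$. So the negative parts of $\tau$ are uniformly integrable.

\paragraph{A lower bound on $\tau$.}
Let $\Lambda=\min\{1,R(G)/(1+C_1)\}$ and $s^*=G+\Lambda$. Fix $B,\epsilon>0$ and work on the event $|G|\le B$, with $m$ large. The Lipschitz bound gives $s^*-R(s^*)\le G$. A multiple $s$ of $\epsilon$ in $[s^*-2\epsilon,s^*-\epsilon]$ therefore satisfies $s-R(s)\le G-(1-\alpha)\epsilon$. This $s$ ranges over a fixed finite set. By \eqref{eq:decomp}, $\Sigma(u(s))<0$, and hence $\tau\ge s^*-2\epsilon$, outside an event of vanishing probability.

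As $B$ and $\epsilon$ are arbitrary, $(\tau-G-\Lambda)_-\to0$ in probability. These variables are uniformly integrable and $\E G=0$, so $\liminf\E\tau\ge\liminf\E\Lambda$.

\paragraph{The surplus does not vanish.}
Suppose that $\E\Lambda\to0$ along a subsequence, so that $R(G)\to0$ in probability. Let $h=\lceil m/2\rceil$, let $R'$ be the part of $R$ that comes from rounds $t\le h$, and let $b$ be its smallest minimizer on $I_m$. Then $b$ is $\F_h$-measurable. On the event $G\in I_m$, whose probability tends to one, \eqref{eq:kink} gives
\[
2R(G)\ \ge\ R'(G)+R'(b)\ \ge\ \tfrac12\alpha\gamma\,|G-b|.
\]
Thus $G-b\to0$ in probability. Let $G_B$ and $b_B$ be these variables clipped to $[-B,B]$. Then
\[
\|G-\E[G\mid\F_h]\|_{3/2}\ \le\ 2\|G-b_B\|_{3/2}\ \le\ 2\|G-G_B\|_{3/2}+o(1)\ \le\ CB^{-1/3}+o(1).
\]
Since $B$ is arbitrary, the left side tends to zero.

On the other hand, $G-\E[G\mid\F_h]=-\alpha m^{-1/2}\sum_{t>h}\Delta_t$, where $\Delta_t$ is $\xi_{1-\alpha}(Z_t)$ minus its conditional mean. The positive and negative parts of $\xi_{1-\alpha}(Z_t)$ both have conditional mean at least $(1-\alpha)/g$. Depending on the sign of the conditional mean, $|\Delta_t|$ dominates one of these parts, so $\E|\Delta_t|\ge(1-\alpha)/g$. The inequality of \citet{burkholder1973} states that $\|\sum\Delta_t\|_{3/2}\ge c_0\|(\sum\Delta_t^2)^{1/2}\|_{3/2}$ for martingale differences, with an absolute constant $c_0>0$. By Cauchy--Schwarz,
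\[
\|G-\E[G\mid\F_h]\|_{3/2}\ \ge\ \frac{c_0\alpha}{m}\sum_{t>h}\E|\Delta_t|\ \ge\ \frac{c_0\,\alpha(1-\alpha)}{g}\cdot\frac{m-h}{m}.
\]
This is bounded away from zero, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}
Let $m=2k$ and $\lambda=1/(\alpha(1-\sqrt\alpha))$, and let every participant receive the action of the policy. Define a measure $\nu$ on two strata. The \emph{main} stratum has mass $\lambda/k$, weight $W=1$ and losses uniform on $(0,1)$. The \emph{light} stratum has mass $1$, weight $W=k^{-2}$ and loss $0$. Let $dQ\propto W\,d\nu$, so that the target probability of the main stratum tends to one as $k\to\infty$. Any $dP_t\propto r\,d\nu$ with $1\le r\le g$ satisfies \eqref{eq:band} for a suitable $c_t$.

We use two such distributions. Under $P'$, $r=g$ on main records with $L\le1-\sqrt\alpha$, and $r=1$ elsewhere. Under $P''$, $r=g$ on the light stratum and $r=1$ on the main stratum. Draw the first $k$ participants from $P'$. If none of their losses exceeds $1-1/\lambda$, draw the other $k$ from $P''$. Otherwise draw them from $P'$.

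Let $n_-$ and $n_+$ count the main participants with $L_t<L_0$ and $L_t\ge L_0$. Light participants only add weight below a positive $L_0$. A future individual in the main stratum is therefore missed whenever
\begin{equation}
n_-\ \ge\ g\kappa\,(n_++1).
\label{eq:count}
\end{equation}

First let $k\to\infty$. The main losses in a batch from $P'$ converge in total variation to a Poisson process with intensity $g\lambda$ below $1-\sqrt\alpha$ and $\lambda$ above it. The number of main participants in a batch from $P''$ becomes Poisson with mean $\lambda/g$.

Next let $g\to\infty$. With probability tending to one, a batch from $P''$ contains no main participant. Likewise, each batch from $P'$ contains at least $g\kappa$ main losses below $1-\sqrt\alpha$, since their mean number is $g/\alpha$ and $1/\alpha>\kappa$. In the coordinate $\lambda(1-L)$, the higher losses of two independent batches from $P'$ form unit-rate Poisson processes $\Pi_1,\Pi_2$, restricted to $[0,\lambda\sqrt\alpha]$.

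Let $E_1$ be the first point of $\Pi_1$ and $E_2$ the second point of $\Pi_1\cup\Pi_2$, both taken on $[0,\infty)$. Put $\zeta=E_1$ if $E_1>1$, and $\zeta=E_2$ otherwise. Suppose that $\lambda(1-L_0)<\min\{\zeta,\lambda\sqrt\alpha\}$. If $E_1>1$, then $n_+=0$ and $n_-\ge g\kappa$. Otherwise $n_+\le1$ and $n_-\ge2g\kappa$. In both cases \eqref{eq:count} holds. The iterated lower limit of the miscoverage is thus at least $\lambda^{-1}\E\min\{\zeta,\lambda\sqrt\alpha\}$. Divided by $\alpha$, this tends to $\E\zeta$ as $\alpha\to0$.

Finally, $\E E_2=1$ and
\[
\E[E_2\mid E_1=s]=\int_0^s(1+v)e^{-v}\,dv+\int_s^\infty e^{-v}e^{-(v-s)}\,dv=2-\big(s+\tfrac32\big)e^{-s}.
\]
Therefore
\[
\E\zeta=1+\int_1^\infty\Big(s-2+\big(s+\tfrac32\big)e^{-s}\Big)e^{-s}\,ds=1+\tfrac32e^{-2}>1.2 .
\]
Choosing $\alpha$ small, then $g$ large, and then $k$ large proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:quota}}
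We may assume that $x=x_\alpha$ is finite. Put $y=\Gamma q-gx\ge0$, $w=\wmax$ and $a=w/g$, so that $\lW\le a$ and $\uW\le w$. Let
\[
B_t^-=\sum_{i=1}^t\lW_i\ind{V_i<V_0},\qquad B_t^+=\sum_{i=1}^t\uW_i\ind{V_i\ge V_0}.
\]
The quota gives $gB_J^-+B_J^+\le\Gamma q$. A miss implies $B_J^-\ge x$, and hence $B_J^+\le y$. Whatever the stopping rule, it is therefore enough to bound the probability that $B^-$ reaches $x$ before $B^+$ exceeds $y$.

\paragraph{Removing the scale.}
Condition on $Z_0$, with $V_0=u$. Consider two independent compound Poisson processes. The first has jumps $\lW$ at intensity $\ind{V<u}\,dQ/\lW$, and the second has jumps $\uW$ at intensity $\ind{V\ge u}\,dQ/\uW$. Both intensities are finite by \eqref{eq:sandwich} and $\uW=g\lW$.

Let $f_u(r,s)$ be the probability that the first process reaches $r$ before the second exceeds $s$. Set $f_u=0$ for $s<0$, and $f_u=1$ for $r\le0\le s$. For $r>0$ and $s\ge0$, conditioning on the first jump gives
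\[
\E_Q\Big[\frac{\ind{V<u}}{\lW}\big\{f_u(r-\lW,s)-f_u(r,s)\big\}\Big]
=\E_Q\Big[\frac{\ind{V\ge u}}{\uW}\big\{f_u(r,s)-f_u(r,s-\uW)\big\}\Big].
\]
Both integrands are nonnegative. By \eqref{eq:sandwich}, the expected gain of $f_u(x-B_t^-,y-B_t^+)$ in round $t$ is at most $1/c_t$ times the left side, and its expected loss is at least $1/c_t$ times the right side. This process, stopped when $B^-\ge x$ or $B^+>y$, is therefore a supermartingale with values in $[0,1]$. The miscoverage is at most $\int_0^1f_u(x,y)\,du$.

\paragraph{Coupling all levels $u$.}
Take two independent Poisson processes of pairs (record, time $t\geq0$), with intensities $(dQ/\lW)\,dt$ and $(dQ/\uW)\,dt$. Place mass $\lW$ at $(V,t)$ for each point of the first, and mass $\uW$ for each point of the second. This gives independent random measures $\mathcal M_1,\mathcal M_2$ on $[0,1]\times[0,\infty)$. Each has finitely many atoms in bounded sets, independent values on disjoint sets, and mean equal to area. The atoms of $\mathcal M_1$ are at most $a$, and its variance is at most $a$ times area. The same holds for $\mathcal M_2$ with $w$ in place of $a$. Define
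\[
t_1(u)=\inf\{t:\mathcal M_1([0,u]\times[0,t])\ge x\},\qquad
t_2(u)=\inf\{t:\mathcal M_2([u,1]\times[0,t])>y\}.
\]
Then $f_u(x,y)=\Prob\{t_1(u)<t_2(u)\}$.

On $(0,1)$, $t_1$ is a positive nonincreasing step function that diverges at $0$, and $t_2$ is a positive nondecreasing step function that diverges at $1$. Complete their graphs with vertical segments. Almost surely no two atoms share a coordinate, so the two staircases meet in exactly one point $(v^*,t^*)$. Consequently $\int_0^1f_u(x,y)\,du=\E[1-v^*]$.

\paragraph{Two areas.}
Let $\sigma_1=v^*t^*$ and $\sigma_2=(1-v^*)t^*$. Condition on $\mathcal M_2$, and move $(u,t)$ along the staircase of $t_2$ from left to right. The rectangles $[0,u]\times[0,t]$ are nested, and their area increases continuously and strictly from $0$ to $\infty$. Let $\mathcal R_s$ be the one with area $s$. Then $\sigma_1$ is the first $s$ with $\mathcal M_1(\mathcal R_s)\ge x$, and $\mathcal M_1(\mathcal R_{\sigma_1})\in[x,x+a]$.

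The process $\mathcal M_1(\mathcal R_s)-s$ is a martingale with predictable variation at most $as$. Optional stopping at $\min\{\sigma_1,j\}$, followed by $j\to\infty$, gives
\[
\E\sigma_1=\E\mathcal M_1(\mathcal R_{\sigma_1})\in[x,x+a],\qquad
\E\big(\sigma_1-\mathcal M_1(\mathcal R_{\sigma_1})\big)^2\le a(x+a).
\]
Put $x'=x+a/2$ and $d_1=\sigma_1-x'$. Then $|\E d_1|\le a/2$ and $\|d_1\|_2\le\sqrt{a(x+a)}+a/2$. Using $(r+s)^2\le\frac85r^2+\frac83s^2$, we get $\frac54\E d_1^2\le2ax+3a^2$.

Now condition on $\mathcal M_1$, and move along the staircase of $t_1$ from right to left, using the rectangles $[u,1]\times[0,t]$. With $y'=y+w/2$ and $d_2=\sigma_2-y'$, the same argument gives $|\E d_2|\le w/2$ and $\frac54\E d_2^2\le2wy+3w^2$.

\paragraph{The crossing point.}
Let $M=x'+y'$ and $\Delta=1-v^*-y'/M$. Since $v^*\sigma_2=(1-v^*)\sigma_1$,
\[
M\Delta=v^*d_2-(1-v^*)d_1=\frac{x'd_2-y'd_1}{M}-\Delta\,(d_1+d_2).
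\]
The first of these expressions gives
\[
-M\Delta\,(d_1+d_2)=(1-v^*)(d_1^2+d_1d_2)-v^*(d_2^2+d_1d_2)\ \le\ \tfrac54(d_1^2+d_2^2).
\]
Taking expectations in the second, and using $a\le w$, we obtain $M\,\E\Delta\le w/2+(2ax+2wy+6w^2)/M$. Since $M\ge x+y$ and $a=w/g$,
\[
\E[1-v^*]\ \le\ \frac{y+w}{x+y}+\frac{2w\,(x/g+y+3w)}{(x+y)^2}.
\]
By \eqref{eq:quota}, this is at most $\alpha$. \qed

\end{document}
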